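# Delimiting the convergence of the stochastic iterative ensemble smoother

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble randomized maximum likelihood (EnRML) is run on the premise that it converges to a stationary point if the steps are short enough and the model is not too nonlinear. This paper shows that the premise is false, and that the deciding quantity is the size of the nonlinearity relative to the observation noise. For weakly nonlinear models, a sharp threshold is proven with finite ensembles, uniformly in the state dimension. An attracting stationary point exists if the variance of the nonlinear remainder is below one eighth of the noise variance. Above this value there is no stationary point at all, so step control cannot help. For general Lipschitz models and large ensembles, the same bound constrains every regular stationary point. It is also shown that, for generic models with accurate data and a sufficient number of members, both EnRML and the iterative ensemble Kalman smoother (IEnKS) freeze at their first iterate and lose rank in the limit. Regularizing the ensemble regression restores convergence and data fit for weakly nonlinear models, however small the noise, without extra model runs.

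## 1 Introduction

Iterative ensemble smoothers are standard tools in history matching and data assimilation. They repeat the ensemble Kalman update, each time re-linearizing the forward model by regression on the current ensemble. Ensemble randomized maximum likelihood (EnRML) is the stochastic member of this family.

This paper studies the limit of its iterations. Section 2 defines the method and rewrites it as a simpler recursion. Section 3 gives two results for general models. Section 4 gives the main result, a sharp threshold for weakly nonlinear models, followed by a remedy. The proofs are collected in Appendix A.

### 1.1 EnRML: the question of convergence

EnRML is due to Gu and Oliver [2007] and Chen and Oliver [2012, 2013]. Raanes, Stordal and Evensen [2019], henceforth RSE, reduced it to an iteration for a matrix $W$ of ensemble coefficients; see also Evensen et al. [2019]. In their formulation, the linearization is obtained by multiplying the model output by $W^{-1}$. They prove that the first update preserves rank, conjecture the same for the later ones, and recommend keeping every singular value in the inversion.

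This formulation exposes a difficulty. Accurate data make the ensemble thin in the observed directions, while it stays wide in the others. The model output therefore retains some nonlinear variation. The regression attributes part of this variation to the thin directions, and $W^{-1}$ divides that part by their thickness. The linearization error is thus amplified by the accuracy of the data, and it feeds back into the next $W$. The results below quantify this feedback.

### 1.2 Related results

Chada et al. [2021] analyse iterations of this type for linear models. Bergou et al. [2019] treat a nonlinear smoother with finite-difference linearizations, in limits where it becomes the Levenberg-Marquardt method. Calvello et al. [2025] bound the error of the non-iterative filter for near-linear models. The feedback just described is absent from these settings. Wu et al. [2019] report early stopping, and Stavrinides and Qian [2025] prove convergence for linear models, but both concern iterations of the ensemble Kalman inversion type, which do not invert $W$.

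Closer in spirit is the work on the deterministic counterpart of EnRML, the iterative ensemble Kalman smoother (IEnKS) [Sakov et al., 2012; Bocquet and Sakov, 2012, 2014]. Safeguarding the small singular values of the transform is a known practical device [Sakov et al., 2012], as is truncation in EnRML [Chen and Oliver, 2013]. The remedy of Section 4.3 belongs to this tradition. Measuring nonlinearity by the covariance of a regression remainder is standard in statistical linearization [e.g. García-Fernández et al., 2015].

To our knowledge, the threshold, the non-existence of stationary points, and the freezing theorem are new.

## 2 EnRML

### 2.1 The inverse problem

The unknown $x\in\mathbb R^M$ has a Gaussian prior, and the observation is $y=\mathcal M(x)+\delta\in\mathbb R^P$. After a linear change of the data, $\delta\sim\mathcal N(0,\varepsilon^2I)$. The prior ensemble $E\in\mathbb R^{M\times N}$ has independent columns drawn from the prior. The observation perturbations are $\varepsilon D$, where $D\in\mathbb R^{P\times N}$ is standard normal and independent of $E$. Both are drawn once.

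Let $\Pi=I-\mathbb 1\mathbb 1^T/N$ be the centring projector. For matrices with $N$ columns, define
$$\langle A,B\rangle=\frac{A\Pi B^T}{N-1},\qquad \|A\|=\frac{\|A\|_F}{\sqrt{N-1}} .$$
These are the sample cross-covariance and the root-mean-square column length. The Euclidean and spectral norms are written $|\cdot|$, so that $|\langle A,B\rangle|\le\|A\Pi\|\,\|B\Pi\|$ and $\|AW\|\le\|A\|\,|W|$. Functions act column by column, and a vector added to a matrix is added to each column.

### 2.2 The iteration

All coefficient matrices satisfy $\mathbb 1^TW=\mathbb 1^T$. The ensemble with coefficients $W$ is then $EW$, and its data residual is
$$r=r(W)=y+\varepsilon D-\mathcal M(EW).$$
For invertible $W$, one iteration of EnRML is
$$F=\mathcal M(EW)\,W^{-1},\qquad Y=F\Pi, \tag{1}$$
$$W\leftarrow W+\gamma\big(\varepsilon^{-2}Y^TY+(N-1+\lambda)I\big)^{-1}\big[(N-1)(I-W)+\varepsilon^{-2}Y^Tr\big]. \tag{2}$$
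The *Gauss-Newton* iteration has step length $\gamma=1$ and Levenberg-Marquardt parameter $\lambda=0$. Started from $W_0=I$, it is Algorithm 1 of RSE, who show that it agrees with the earlier formulation of EnRML when $N-1\le M$.

**Definition 1.** An invertible $W$ is *stationary* if the square bracket in (2) vanishes. A *run* is an infinite sequence of invertible iterates, from any start, with $\inf_i\gamma_i>0$, $\lambda_i\ge0$ and $\sup_i\lambda_i<\infty$.

For an arbitrary $F\in\mathbb R^{P\times N}$, with $Y=F\Pi$, define the *Kalman transform*
$$\mathcal K(F)=I+\frac{Y^TS^{-1}U}{N-1},\qquad S=\varepsilon^2I+\langle Y,Y\rangle,\qquad U=y+\varepsilon D-F. \tag{3}$$

**Lemma 1 (Limits of runs).** The Gauss-Newton step is $W\leftarrow\mathcal K(F)$, with $F$ from (1). At a stationary point,
$$W=\mathcal K(F),\qquad r=\varepsilon^2S^{-1}U,\qquad EW=E+\varepsilon^{-2}\langle E,Y\rangle\, r. \tag{4}$$
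The limit of a convergent run is a limit of Kalman transforms. If it is invertible, it is stationary.

### 2.3 Eliminating the inverse transform

Consider any splitting $\mathcal M(x)=Hx+\eta f(x)$. For $s\in\mathbb R^{P\times P}$ and $\Phi\in\mathbb R^{P\times N}$, define
$$V=y+\varepsilon D-HE-\eta\Phi,\qquad Z=\varepsilon sD-V,\qquad \tilde S=\varepsilon^2ss^T+\langle Z,Z\rangle,$$
$$W(s,\Phi)=I+\frac{\Pi Z^T\tilde S^{-1}V}{N-1},\qquad E'=E\,W(s,\Phi), \tag{5}$$
$$p=\eta\langle f(E'),Z\rangle,\qquad q=\varepsilon^2s^T+\varepsilon\langle D,Z\rangle .$$
For invertible $s$, say that $(s,\Phi)$ *represents* $F=y+\varepsilon D-s^{-1}V$. The initial $F_0=\mathcal M(E)$ is represented by $(s_0,\Phi_0)=(I,f(E))$.

**Lemma 2 (Reduced recursion).** If $(s,\Phi)$ represents $F$, then $\mathcal K(F)=W(s,\Phi)$. If $q$ and $sq+p$ are invertible, then so is $\mathcal K(F)$, and the next $F$ of the Gauss-Newton iteration is represented by
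$$s^+=sq\,(sq+p)^{-1},\qquad \Phi^+=\Phi+s^+\big(f(E')-\Phi\big). \tag{6}$$

Thus EnRML keeps a running average $\Phi$ of model evaluations, in which the newest one has weight $s^+$. This weight acts as a hidden step length. If it decays geometrically, the algorithm stops responding to the model.

## 3 General models

### 3.1 Freezing

Let $G=\mathcal M(E)$, and suppose that $\langle G,G\rangle$ is invertible. As $\varepsilon\to0$, the first iterate, which is the non-iterative ensemble smoother, tends to
$$W^*=I+\frac{\Pi G^T\langle G,G\rangle^{-1}(y-G)}{N-1}.$$
Define $\Psi=\langle\mathcal M(EW^*),G\rangle$. Since $\langle EW^*,G\rangle=0$, this $P\times P$ matrix vanishes for affine models.

**Theorem 1 (Freezing).** Let $\mathcal M$ be continuous, and fix $E$ and $y$ such that $\langle G,G\rangle$ and $\Psi$ are invertible. For almost every $D$ there is a constant $C$ such that the following holds for all sufficiently small $\varepsilon>0$. The Gauss-Newton iterates from $W_0=I$ are all invertible, they converge to a matrix $W_\infty$ of rank $N-P$, and
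$$|W_i-W^*|\le C\varepsilon,\qquad |W_i-W_\infty|\le(C\varepsilon)^i\qquad\text{for all } i\ge1 .$$
The same holds for the transform variant of the IEnKS, recalled in Appendix A.2.

Since $\Psi\ne0$ implies $\mathcal M(EW^*)\ne y$, the misfit stays at order $1/\varepsilon$ noise standard deviations. Nevertheless, a stopping rule based on the size of the increments reports rapid convergence. Rank is preserved at each iteration, as RSE conjectured, but not in the limit.

The hypothesis on $\Psi$ requires $N\ge P+2$, and is generic in the following sense. The ensemble $EW^*$ is determined by the values of $\mathcal M$ on $E$. If the $2N$ members of the two ensembles are distinct, then $\det\Psi=0$ is a non-trivial polynomial condition on the values of $\mathcal M$ on $EW^*$. Appendix A.4 verifies the hypothesis, with high probability, for a class of models with arbitrarily weak nonlinearity.

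For example, take $\mathcal M(x)=x+x^3$, $y=0$ and $E=[0,1,2]$. Then $EW^*=[0,\tfrac9{14},\tfrac3{14}]$ and $\Psi=-\tfrac{81}{343}$. Both smoothers remain near these three points, although the posterior concentrates at $0$.

### 3.2 The one-eighth bound

Theorem 1 concerns full steps. Shorter steps can lead to a stationary point only if one exists, and existence turns out to be a strong restriction.

In this subsection, choose units such that $\varepsilon=1$ and the prior is $\mathcal N(0,I)$. Coordinates on which the model does not depend have no influence on $W$ and may be discarded. By (4), member $n$ of a stationary ensemble solves
$$x+B\mathcal M(x)=x_n+B(y+d_n),\qquad B=\langle E,Y\rangle, \tag{7}$$
where $x_n$ and $d_n$ are the columns of $E$ and $D$. Call the stationary point *$\kappa$-regular* if this equation is well posed, in the sense that $|B|\le\kappa$ and
$$|x-x'|\le\kappa\,|x-x'+B(\mathcal M(x)-\mathcal M(x'))|\qquad\text{for all }x,x'.$$

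**Theorem 2 (Stationarity forces near-linearity).** Fix a Lipschitz model $\mathcal M$, the data $y$, and $\kappa$. Almost surely as $N\to\infty$, uniformly over all $\kappa$-regular stationary points $W$, there is a matrix $H$ for which the remainder $R=\mathcal M(EW)-HEW$ satisfies
$$\langle R,E\rangle=o(1),\qquad\langle R,D\rangle=o(1),\qquad \langle R,R\rangle\preceq\big(\tfrac18+o(1)\big)I .$$

In particular, the least-squares affine fit of $\mathcal M$ over the posterior ensemble is asymptotically accurate to $1/\sqrt8\approx0.35$ noise standard deviations, in every data direction.

## 4 Weakly nonlinear models

This section shows that one eighth is the true threshold. No regularity is assumed of the stationary points, and the state dimension is unrestricted. The usual case $M\gg N$ is therefore included.

### 4.1 Setup

Let the prior be $\mathcal N(0,C_x)$, with $C_x$ invertible, and let
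$$\mathcal M(x)=H_0x+\eta\,g(x).$$
Let $\Lambda$ be an upper bound for $P$, $|y|$, $\operatorname{tr}C_x$, $|H_0|$, $|(H_0C_xH_0^T)^{-1}|$, $|g(0)|$ and the Lipschitz constant of $g$.

For $x$ drawn from the prior, define
$$x^\flat=x+K_0(y-H_0x),\qquad K_0=C_xH_0^T(H_0C_xH_0^T)^{-1}.$$
This is a posterior sample for the linear, noise-free problem. Let $\Omega$ be the covariance of the residual of the best affine predictor of $g(x^\flat)$ from $x$. Then $\eta^2\Omega$ measures the nonlinearity that survives conditioning, and is to be compared with the noise covariance $\varepsilon^2I$. One may assume $\varepsilon\le\eta$, since $\eta$ can be increased by scaling $g$ down.

### 4.2 The threshold

**Theorem 3 (Sharp threshold).** Fix $\Lambda$ and a margin $m\in(0,\frac18)$. There are constants $\theta,c,C_*>0$ and $\nu<1$, depending only on $\Lambda$ and $m$, such that for all $M$, $N$ and $0<\varepsilon\le\eta\le\theta$, the following hold with probability at least $1-C_*/(N\eta^2)$.

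**(a) Convergence.** Suppose that $\varepsilon=\eta$ and $\lambda_{\max}(\Omega)\le\frac18-m$. Then there is a stationary point to which the Gauss-Newton iteration converges, with error $O(\nu^i)$, from every sufficiently close start. It also does so from $W_0=I$ if
$$\mathbb E\,|g(x)-g(x^\flat)|^2\le\theta^2. \tag{8}$$

**(b) Non-existence.** Suppose that $\lambda_{\max}(\Omega)\ge\frac18(\varepsilon/\eta)^2+m$. Then there is no stationary point. Hence no run converges to an invertible matrix, whatever its start and step control. Moreover, the result of every Gauss-Newton step, and the limit of every convergent run, satisfies
$$\|r\|\ge c\,\eta^2 . \tag{9}$$

**(c) Collapse.** Suppose that $\varepsilon=\eta$, that $\lambda_{\min}(\Omega)\ge1+m$, and that (8) holds. Then the Gauss-Newton iterates from $W_0=I$ are invertible and converge to a matrix of rank $N-P$.

Condition (8) holds whenever $g$ has a small enough Lipschitz constant. It also holds whenever the nonlinearity involves only the unobserved directions, so that $g(x)=g(x^\flat)$.

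When $\varepsilon$ is comparable to $\eta$, the bound (9) is below the noise level, and the failure concerns convergence and rank. When $\varepsilon\ll\eta^2$, it shows that the data cannot be fitted either.

The constants $\frac18$ and $1$ have a simple origin. For $\varepsilon=\eta$, and along an eigenvector of $\Omega$ with eigenvalue $\rho$, the hidden step length in (6) approximately follows the map
$$\mathcal R_\rho(s)=\frac{s(2s-1)}{s(2s-1)+\rho}. \tag{10}$$
Its non-zero fixed points solve $(1-s)(2s-1)=\rho$, and so exist only for $\rho\le\frac18$. The fixed point $s=0$, which corresponds to rank loss, is attracting for $\rho>1$.

As an example, let $\mathcal M(x)=x_1+\beta\cos x_2$. Let the prior coordinates be independent, with unit variance for these two and bounded total variance for the rest. Then (8) holds and $\rho=\beta^2(1-e^{-1})^2/(2\varepsilon^2)$. Keep $\beta/\varepsilon$ fixed, and let $\varepsilon\to0$ and $N\varepsilon^2\to\infty$. With probability tending to one, the outcome is as follows.

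| Amplitude | Outcome |
|---|---|
| $0\le\beta/\varepsilon<0.79\ldots$ | Gauss-Newton converges to a stationary point |
| $\beta/\varepsilon>0.79\ldots$ | No stationary point exists |
| $\beta/\varepsilon>2.23\ldots$ | Gauss-Newton converges to a singular matrix |

In all three cases, the model tends uniformly to a linear one.

### 4.3 Regularizing the regression

The failure is caused by (1), which makes $Y$ interpolate the current model output exactly. Fix $\alpha>0$ and write $\tilde W=W\Pi$. Choose $Y$ instead to minimize $\|Y\tilde W-\mathcal M(EW)\Pi\|^2+\alpha\|Y-\mathcal M(E)\Pi\|^2$, which gives
$$Y=\big(\mathcal M(EW)\Pi\tilde W^T+\alpha\,\mathcal M(E)\Pi\big)\big(\tilde W\tilde W^T+\alpha I\big)^{-1}. \tag{11}$$
This is ridge regression towards the prior linearization, and it tends to the classical chord method as $\alpha\to\infty$. It needs no additional model runs, and it changes neither the first iterate nor the result for linear models.

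**Theorem 4 (Convergence uniformly in the noise).** In the setting of Section 4.1, there are $\eta_0$ and $C$, depending only on $\Lambda$ and $\alpha$, such that the following holds with probability at least $1-C/N$. For all $\eta\le\eta_0$ and $0<\varepsilon\le1$, the Gauss-Newton iteration from $W_0=I$, with (11) in place of (1), converges with contraction factor $C\eta$. Its limit satisfies $\|r\|\le C\varepsilon^2$.

The residual is thus of the same order as in the linear case, in contrast to (9).

## 5 Summary

This paper has shown that the convergence of EnRML is governed by the ratio of the nonlinear remainder to the observation noise. For weakly nonlinear models, stationary points disappear when the variance ratio exceeds one eighth, and no step control can recover them. The same constant bounds regular stationary points of general models. With very accurate data, EnRML and the IEnKS generically return the non-iterative smoother, with $P$ fewer dimensions in the coefficient matrix. Regularizing the regression removes the obstruction for weakly nonlinear models.

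The results concern ensembles larger than the data dimension, without localization or truncation. They do not address the case in which the data shrink every ensemble direction. Convergence from the prior up to the threshold was proven under (8). The long-run behaviour for variance ratios between $\frac18$ and $1$ is not described beyond Theorem 3(b).

## A Proofs

### A.1 Preliminary

*Proof of Lemma 1.* Let $A=\varepsilon^{-2}Y^TY+(N-1)I$, and let $W^+$ be the result of (2) with $\gamma=1$ and $\lambda=0$. Then $A(W^+-I)=\varepsilon^{-2}Y^T(r+Y(W-I))$. Hence, for any $Y$ with $Y\mathbb 1=0$,
$$W^+=I+\frac{Y^TS^{-1}\big(r+Y(W-I)\big)}{N-1}. \tag{12}$$
Since $\Pi(W-I)=W-I$, definition (1) gives $Y(W-I)=\mathcal M(EW)-F$. Thus $r+Y(W-I)=U$ and $W^+=\mathcal K(F)$.

Stationarity means that $W^+=W$. In that case $r=U-\langle Y,Y\rangle S^{-1}U=\varepsilon^2S^{-1}U$, and (4) follows.

Along a run, $\mathcal K(F_i)-W_i=\gamma_i^{-1}(I+\lambda_iA_i^{-1})(W_{i+1}-W_i)$. This tends to zero if $W_i$ converges, because $|A_i^{-1}|\le1$. If the limit is invertible, it is stationary by continuity. ∎

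*Proof of Lemma 2.* Here $U=s^{-1}V$, $Y=s^{-1}Z\Pi$ and $S=s^{-1}\tilde Ss^{-T}$, so (3) becomes (5). Since $\tilde S+\langle V,Z\rangle=sq$, the Woodbury identity gives
$$W(s,\Phi)^{-1}=I-\frac{\Pi Z^T(sq)^{-1}V}{N-1}.$$
The next $F$ is therefore $F^+=HE+\eta f(E')-p(sq)^{-1}V$. Consequently,
$$y+\varepsilon D-F^+=(sq+p)(sq)^{-1}V-\eta\big(f(E')-\Phi\big).$$
Multiplying on the left by $s^+$ yields $y+\varepsilon D-HE-\eta\Phi^+$, as required. ∎

### A.2 Proof of Theorem 1

**The case of EnRML.** Use Lemma 2 with $H=0$, $\eta=1$ and $f=\mathcal M$. At $(\varepsilon,\Phi)=(0,G)$, for every $s$,
$$\tilde S=\langle G,G\rangle,\qquad W=W^*,\qquad p=\Psi,\qquad q/\varepsilon=\langle D,G\rangle,$$
where $q/\varepsilon$ is extended by continuity. The last matrix has independent non-degenerate Gaussian rows, so it is almost surely invertible.

By continuity, there is $b>0$ with the following property. On the compact set $|s|\le1$, $\|\Phi-G\|\le b$, $0\le\varepsilon\le b$, the matrices $\tilde S$, $q/\varepsilon$ and $sq+p$ are bounded and have bounded inverses. On this set, (6) gives
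$$|s^+|\le C\varepsilon|s|,\qquad\|\Phi^+-\Phi\|\le C|s^+| .$$
For small $\varepsilon$, induction shows that the iterates remain in the set, with $|s_i|\le(C\varepsilon)^i$ and $\|\Phi_i-G\|=O(\varepsilon)$. Moreover, $\Phi_i$ converges with error $O((C\varepsilon)^{i+1})$.

Now $W_{i+1}=W(s_i,\Phi_i)$ is invertible by Lemma 2, and is a Lipschitz function of $(\varepsilon,\varepsilon s_i,\Phi_i)$. This gives both estimates, after enlarging $C$. In the limit $s=0$ and $Z=-V$, so that
$$W_\infty=I-\Pi V^T(V\Pi V^T)^{-1}V. \tag{13}$$
The subtracted matrix is idempotent of rank $P$, so $W_\infty$ has rank $N-P$.

**The case of the IEnKS.** The transform variant [e.g. Sakov et al., 2018, without model error] has $W_i=w_i\mathbb 1^T+T_i$, with $w_0=0$ and $T_0=I$. Let $\bar g_i$ be the mean of the columns of $\mathcal M(EW_i)$. The iteration is
$$Y_i=\mathcal M(EW_i)\Pi T_i^{-1},\qquad T_{i+1}=\Big(I+\frac{Y_i^TY_i}{(N-1)\varepsilon^2}\Big)^{-1/2},$$
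$$w_{i+1}=Y_i^T\big(Y_iY_i^T+(N-1)\varepsilon^2I\big)^{-1}(y-\bar g_i+Y_iw_i).$$
Let $\sigma_i$ be the $P$-th singular value of $Y_i$. Let the columns of $Q_i$ be an orthonormal basis of its row space, and put $\Pi_i=Q_iQ_i^T$. Then $T_{i+1}=I-\Pi_i+Q_it_iQ_i^T$, where $t_i$ is positive definite and $O(\varepsilon/\sigma_i)$. In particular, $W_1=W^*+O(\varepsilon)$.

Suppose that $\sigma_i\ge\sigma_0$, and that $(W_{i+1},\Pi_i)$ lies in a small fixed neighbourhood of $(W^*,\Pi_0)$. Then $A=\mathcal M(EW_{i+1})\Pi$ is bounded, and $AQ_i$ has a bounded inverse because $\Psi$ is invertible. Write
$$Y_{i+1}=AQ_it_i^{-1}\big[Q_i^T+t_i(AQ_i)^{-1}A(I-\Pi_i)\big].$$
The singular values of the bracket are at least one. Hence $\sigma_{i+1}\ge\sigma_i/(C\varepsilon)$ and $\Pi_{i+1}-\Pi_i=O(\varepsilon/\sigma_i)$. Also $w_{i+2}=\Pi_{i+1}w_{i+1}+O(1/\sigma_{i+1})$, while $w_{i+1}=\Pi_iw_{i+1}$. Together these give $W_{i+2}-W_{i+1}=O(\varepsilon/\sigma_i)$.

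The increments decay geometrically and sum to $O(\varepsilon)$, which closes the induction and proves the estimates. Finally, $\mathbb 1^TW=\mathbb 1^T$ implies $\operatorname{rank}W=1+\operatorname{rank}(W\Pi)$. The rank statements follow from $W_i\Pi=T_i\Pi$ and $W_\infty\Pi=\Pi-\lim_i\Pi_i$. ∎

### A.3 Proof of Theorem 2

The matrices $B$ satisfying the two regularity conditions form a compact set. For each of them, $x\mapsto x+B\mathcal M(x)$ is injective with closed range, and hence bijective by invariance of domain. Its inverse $\psi_B$ is $\kappa$-Lipschitz and satisfies
$$|\psi_B(z)-\psi_{B'}(z)|\le\kappa|B-B'|\,|\mathcal M(\psi_{B'}(z))|.$$
Thus $\mathcal M(\psi_B(x+B(y+d)))$ and its Lipschitz constant in $B$ are both $O(1+|x|+|d|)$.

For independent standard normal $x$ and $d$, the vectors $x+Bd$ and $d-B^Tx$ are uncorrelated, hence independent. Apply the strong law of large numbers on a countable dense set of $B$, and extend it to the compact set by the Lipschitz bound. Writing $G=\mathcal M(EW)$ and using (7), we obtain uniformly
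$$\langle G,D-B^TE\rangle=o(1). \tag{14}$$
Also $\langle E,E\rangle\to I$, $\langle D,D\rangle\to I$ and $\langle E,D\rangle\to0$.

Centring $r=S^{-1}U$ gives
$$Y=\big(SG+(I-S)D\big)\Pi. \tag{15}$$
Define the symmetric matrix $\omega=S-I-B^TB$. Since $\langle Y,E\rangle=B^T$, equations (14) and (15) give $\langle Y,D\rangle=-\omega+o(|S|)$. But $\langle Y,D\rangle=O(|S|^{1/2})$. Hence $S$ is bounded, and the error is $o(1)$.

Put $e=Y-B^TE+\omega D$. Expanding, with $\langle Y,Y\rangle=S-I$,
$$\langle e,E\rangle=o(1),\qquad\langle e,D\rangle=o(1),\qquad\langle e,e\rangle=\omega-\omega^2+o(1).$$
The last identity shows that $\omega\succeq-o(1)I$, so $(I+\omega)^{-1}$ is bounded.

From $EW=E+B(y+D-G)$ and (15),
$$\big((I+\omega)G-B^TEW\big)\Pi=e\,\Pi .$$
With $H=(I+\omega)^{-1}B^T$, this reads $R\Pi=(I+\omega)^{-1}e\Pi$. Therefore $\langle R,R\rangle=(I+\omega)^{-2}(\omega-\omega^2)+o(1)$. The bound follows from
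$$(I+\omega)^2-8(\omega-\omega^2)=(I-3\omega)^2\succeq0.\qquad∎$$

### A.4 Sampling estimates

In Appendices A.4 to A.6, the implied constants depend only on $\Lambda$ and $m$. They do not depend on $\theta$, which is chosen small at the end. Error terms with $N$ columns are measured in $\|\cdot\|$. Recall that $\varepsilon\le\eta\le\theta$, so $\eta^2\le\eta\theta$.

Let $L$ be the expected Jacobian of the Lipschitz map $x\mapsto g(x^\flat)$. Then $L=O(1)$. Also $LK_0=0$, because the map is constant along the columns of $K_0$. Gaussian integration by parts (Stein's lemma, as in Theorem 1 of RSE) gives $\operatorname{Cov}(g(x^\flat),x)=LC_x$. Define
$$H=H_0+\eta L,\qquad f(x)=g(x)-Lx,\qquad h=f(x^\flat)=g(x^\flat)-Lx .$$
Then $\mathcal M(x)=Hx+\eta f(x)$. The vector $h$ is uncorrelated with $x$ and has covariance $\Omega$. Moreover, $f(x)-h=g(x)-g(x^\flat)$.

Let $\Sigma=HC_xH^T$ and $K=C_xH^T\Sigma^{-1}=K_0+O(\eta)$. With $d$ standard normal and independent of $x$, put
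$$x^\circ=x+K(y-Hx),\qquad x^\natural=x^\circ+K\big(\varepsilon d-\eta f(x^\circ)\big).$$
Both differ from $x^\flat$ by $O(\eta(1+|x|+|d|))$. The pair $(x^\circ,d)$ is independent of $Hx$, and hence so is $x^\natural$. The corresponding sample matrices are denoted $E^\flat$, $E^\circ$, $E^\natural$ and, again, $h$.

The vectors $x$, $d$, $h$, $f(x^\natural)$ and $f(x)-h$ have bounded fourth moments, since $\mathbb E|x|^4\le3(\operatorname{tr}C_x)^2$. Their sample covariances and cross-covariances (in Frobenius norm), and their squared sample norms, therefore have mean-square error $O(1/N)$, whatever $M$. By Chebyshev's inequality, *all of them are within $\eta\theta$ of their population values*, except with probability $O(1/(N\eta^2\theta^2))$. This is the event of Theorem 3. The rest of its proof is deterministic.

**Lemma 3 (Comparison).** Let $t\ge\eta\theta$. Suppose that $J=K+O(t)$ and
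$$E'=E+J(y+\varepsilon D-HE-\eta h)+O(t).$$
Then $f(E')=h+O(\eta+t)$ and $\langle f(E'),HE\rangle=O(t)$.

*Proof.* Since $h=f(E^\circ)+O(\eta)$, we have $E'=E^\natural+O(t)$. Now $f$ is Lipschitz, $f(E^\natural)=h+O(\eta)$, and $\langle f(E^\natural),HE\rangle=O(\eta\theta)$ by independence. ∎

The lemma also holds with $\varepsilon=0$. If $g(x)=g(x^\flat)$, then $\mathcal M(E)=HE+\eta h$, and the lemma applies to $EW^*$ with $t=\eta\theta$. It gives
$$\Psi=\eta\langle f(EW^*),HE+\eta h\rangle=\eta^2(\Omega+O(\theta)).$$
Thus Theorem 1 applies to these models if $\Omega\succeq mI$.

### A.5 Proof of Theorem 3(b)

Let $W=\mathcal K(F)$ for an *arbitrary* $F$, and put
$$E'=EW,\qquad\Gamma=\langle E,Y\rangle S^{-1},\qquad k=\varepsilon H\Gamma,\qquad\Delta=H(E'-E)=H\Gamma U .$$
The singular values of $\varepsilon S^{-1}Y/\sqrt{N-1}$ have the form $\varepsilon\sigma/(\varepsilon^2+\sigma^2)\le\frac12$. Hence $k=O(1)$. Likewise,
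$$W\Pi=\Big(\Pi-\frac{Y^TS^{-1}Y}{N-1}\Big)+\frac{\varepsilon Y^TS^{-1}D\Pi}{N-1}$$
has spectral norm at most $1+\|D\|/2$. Thus $E'\Pi$ and $f(E')\Pi$ are $O(1)$.

**Lemma 4 (Kalman transforms that fit the data).**

(i) If $\|r\Pi\|=O(\eta)$, then $H\Gamma$ is invertible, $\langle\Delta,HE\rangle=-\Sigma+O(\eta)$, and $\|\Delta\|=O(1+\|r\|)$.

(ii) If $\|r\|=O(\eta)$, then, with $t=\eta\theta+\|r\|$,
$$\eta^2\Omega+kk^T+(\varepsilon I-k)(\varepsilon I-k)^T=-\langle r,HE\rangle+O\big((\eta+|k|)\,t\big). \tag{16}$$

*Proof.* (i) By the definition of $r$,
$$HE'=y+\varepsilon D-\eta f(E')-r. \tag{17}$$
So $HE'\Pi=O(\eta)$, and $\langle\Delta,HE\rangle=-\Sigma+O(\eta)$. This matrix is invertible, and hence so is its left factor $H\Gamma$. With $J=\Gamma(H\Gamma)^{-1}$, we have $E'=E+J\Delta$.

Put $e=HE'-kD$. Centring $\Delta=H\Gamma U$ gives $H\Gamma Y=(HE-e)\Pi$. Moreover, $\langle E,Y\rangle=\Gamma S=J\langle HE,Y\rangle$. Multiplying on the right by $(H\Gamma)^T$,
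$$\langle E,HE-e\rangle=J\,H\langle E,HE-e\rangle .$$
Since $\langle E,HE-e\rangle=C_xH^T-\langle E,HE'\rangle+O(\eta\theta)$, it follows that
$$J=K+O\big(\eta\theta+|\langle E,HE'\rangle|\big)=K+O(\eta). \tag{18}$$
Inserting $E'=E+J\Delta$ in (17) gives $\|\Delta\|\le O(1)+O(\eta)\|\Delta\|+\|r\|$, which completes (i).

(ii) Now $\Delta=y-HE+O(\eta)$. Hence $E'=E^\flat+O(\eta)$ and $f(E')=h+O(\eta)$. Equation (17) then improves to $HE'=y+\varepsilon D-\eta h+O(t)$, so that $\langle E,HE'\rangle=O(t)$. By (18), $J=K+O(t)$. Lemma 3 therefore gives $\langle f(E'),HE\rangle=O(t)$.

Multiply $\varepsilon^2\Gamma+\Gamma\langle Y,Y\rangle=\langle E,Y\rangle$ on the left by $H$ and on the right by $(H\Gamma)^T$. This gives the exact identity
$$kk^T+\langle e,e\rangle=\langle e,HE\rangle .$$
Since $e=y+(\varepsilon I-k)D-\eta f(E')-r$ and $t=O(\eta)$, the estimates above yield
$$\langle e,e\rangle=(\varepsilon I-k)(\varepsilon I-k)^T+\eta^2\Omega+O((\eta+|k|)t),$$
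$$\langle e,HE\rangle=-\langle r,HE\rangle+O((\eta+|k|)t).$$
Substitution proves (16). ∎

**The misfit bound.** Suppose that $\|r\|\le\eta^2$, so that $t\le2\eta\theta$. The three terms on the left of (16) are positive semidefinite. Retaining $kk^T$ gives $k=O(\eta)$. Retaining $\eta^2\Omega$ then gives $m\eta^2\le O(\|r\|)+O(\theta\eta^2)$. For small $\theta$, this proves (9) for every Kalman transform. By Lemma 1 and the continuity of $r$, it also holds for limits of runs.

**Non-existence.** Suppose that $W$ is stationary. By (4), $r\Pi=\varepsilon^2S^{-1}(\varepsilon D\Pi-Y)=O(\varepsilon)$, so Lemma 4(i) applies. The same formula gives
$$\langle r,HE\rangle=-\varepsilon k^T+O(\theta\eta^2). \tag{19}$$
Furthermore, $r=A\Delta$ with $A=\varepsilon^2S^{-1}(H\Gamma)^{-1}$. Taking covariances with $HE$,
$$A=\langle r,HE\rangle\langle\Delta,HE\rangle^{-1}=O\big(\eta(\eta+|k|)\big).$$
Since $\|\Delta\|=O(1+\|r\|)$ and $k=O(1)$, it follows that $\|r\|=O(\eta(\eta+|k|))$. Hence Lemma 4(ii) applies.

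Insert (19) in (16), take symmetric parts, and complete the square:
$$\eta^2\Omega+2\big(k-\tfrac34\varepsilon I\big)\big(k-\tfrac34\varepsilon I\big)^T=\tfrac18\varepsilon^2I+O\big(\theta(\eta+|k|)^2\big).$$
For small $\theta$, this first forces $k=O(\eta)$. It then gives $\lambda_{\max}(\Omega)\le\frac18(\varepsilon/\eta)^2+O(\theta)$, contradicting the hypothesis. The statement on runs follows from Lemma 1. ∎

### A.6 Proof of Theorem 3(a) and (c)

Let $\varepsilon=\eta$, and apply Lemma 2 with the splitting of Appendix A.4. We work on the domain $|s|\le2$, $\|\Phi-h\|\le1$.

**The perturbed map.** Here $Z=HE-y+\eta\zeta$, with $\zeta=\Phi-(I-s)D$. Also $E'=E+JV$, with $J=\langle E,Z\rangle\tilde S^{-1}$. Throughout the domain,
$$\langle E,Z\rangle=C_xH^T+O(\eta),\qquad\tilde S=\Sigma+O(\eta),$$
and at $\Phi=h$ both errors are $O(\eta\theta)$. Both matrices are $O(\eta)$-Lipschitz in $\Phi$. They are $O(\eta^2)$-Lipschitz in $s$, because $\langle E,D\rangle=O(\eta\theta)$. The same Lipschitz bounds then hold for $J$, $E'$ and $f(E')$.

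By Lemma 3, $\langle f(E'),HE\rangle=O(\eta\theta)$ at $\Phi=h$, and $f(E')=h+O(\eta)$ on the whole domain. In particular, $\langle f(E'),D\rangle=O(\eta)$. Now write
$$p/\eta^2=\langle f(E'),HE\rangle/\eta+\langle f(E'),\zeta\rangle=\Omega+u_1,$$
$$q/\eta^2=s^T+\langle D,HE\rangle/\eta+\langle D,\zeta\rangle=2s^T-I+u_2 .$$
By these estimates, $u=(u_1,u_2)$ satisfies
$$u(s,h)=O(\theta),\qquad |u(s,\Phi)-u(s',\Phi')|=O\big(\theta|s-s'|+\|\Phi-\Phi'\|\big). \tag{20}$$
In (6), $s^+$ is a rational function of $(s,u)$, which at $u=0$ equals
$$I-\Omega\big(s(2s^T-I)+\Omega\big)^{-1}. \tag{21}$$
The other half of (6) is
$$\Phi^+-h=(I-s^+)(\Phi-h)+s^+\big(f(E')-h\big). \tag{22}$$
Choose an orthonormal basis in which $\Omega=\operatorname{diag}(\rho_j)$. On diagonal matrices, (21) acts entrywise by the maps $\mathcal R_{\rho_j}$ of (10).

**Local convergence in (a).** The map (21) fixes $s_*=\operatorname{diag}(\tau_j)$, where $\tau_j=\frac14(3+\sqrt{1-8\rho_j})$. Its derivative there sends a matrix $A$ to the matrix with entries
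$$(1-\tau_j)\Big(A_{jl}+\frac{2\tau_j}{2\tau_l-1}A_{lj}\Big).$$
Since $2\tau_l-1>\frac12$, its norm with respect to the entrywise maximum norm $|\cdot|_\infty$ is at most
$$\max_j\,(1-\tau_j)(1+4\tau_j)=\max_j\,\big(1-\tau_j(4\tau_j-3)\big)\le1-\tfrac34\sqrt{8m}.$$

Hence there are $\nu_0\in[\frac12,1)$ and a neighbourhood of $(s,u)=(s_*,0)$, of size depending only on $\Lambda$ and $m$, with the following properties. The matrices $s$, $q$ and $sq+p$ are invertible, $|I-s^+|\le\frac13$, and $s^+$ is $\nu_0$-Lipschitz in $s$ and $O(1)$-Lipschitz in $u$.

Consider two points within a small distance $b$ of $(s_*,h)$. By (20) and (22), their differences satisfy
$$|\delta s^+|_\infty\le(\nu_0+O(\theta))|\delta s|_\infty+C_1\|\delta\Phi\|,$$
$$\|\delta\Phi^+\|\le\tfrac13\|\delta\Phi\|+O(b+\eta)\big(|\delta s|_\infty+\|\delta\Phi\|\big),$$
for a constant $C_1\ge1$. Use the norm $\max\{|\delta s|_\infty,\ 4C_1\|\delta\Phi\|/(1-\nu_0)\}$. For small $b$ and $\theta$, the recursion contracts by the factor $\nu=(1+\nu_0)/2$ on the ball of radius $b$ about $(s_*,h)$. It moves the centre by $O(\theta)$. For $\theta$ small relative to $b$, it therefore preserves the ball and has an attracting fixed point in its interior. By Lemmas 1 and 2, the corresponding $W$ is invertible and stationary.

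The matrix $F$ of (1) is continuous near this $W$. Keeping $s$ at its fixed-point value, every nearby $F$ is represented by a point of the ball. Since $W(s,\Phi)$ is Lipschitz on the ball, local convergence follows with error $O(\nu^i)$.

**Starting from the prior in (a).** Under (8), $(s_0,\Phi_0)=(I,h+O(\theta))$. For $\rho\le\frac18-m$, the map $\mathcal R_\rho$ is non-decreasing on $[\frac34,1]$, and $\mathcal R_\rho(1)\le1$. Its orbit from $1$ thus converges monotonically to $\frac14(3+\sqrt{1-8\rho})$. The convergence is uniform in $\rho$, by Dini's theorem.

The orbit of (21) from $I$ therefore comes within $b/2$ of $s_*$ in a bounded number of steps, during which $s$, $2s-I$ and $s(2s-I)+\Omega$ have bounded inverses. By (20), (22) and induction, the true iterates follow this orbit with error $O(\theta)$, and $\Phi_i=h+O(\theta)$. For small $\theta$ they enter the ball, which proves (a).

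**The case (c).** In the variable $a=1/s$, the map (10) is
$$a^+=1+\frac{\rho a^2}{2-a}.$$
Let $\rho\ge1+m$. From $a_0=1$ we get $a_1=1+\rho>2$.

- If $a>2$, then $a^2/(a-2)\ge\max\{8,a+2\}$. Hence $a^+<-7$ and $|a^++\frac12|\ge\rho(a+2)-\frac32\ge|a+\frac12|+4m$.
- If $a<-7$, then $a^2/(2-a)>|a|-2$. Hence $a^+>6$ and $|a^++\frac12|\ge\frac32+\rho(|a|-2)\ge|a+\frac12|+5m$.

The orbit thus avoids $a=0$ and $a=2$, and $s\to0$ uniformly over the compact range of $\rho$. As before, for any fixed $b>0$ and small $\theta$, the true iterates reach $|s|\le b$ in a bounded number of steps, with $\Phi=h+O(\theta)$.

Choose $b$ so small that $|s|,|u|\le b$ implies that $q$ and $sq+p$ are invertible and $|s^+|\le|s|/(1+m/2)$. This is possible because $|\Omega^{-1}|\le1/(1+m)$. By (22),
$$\|\Phi^+-h\|\le(1+|s^+|)\|\Phi-h\|+O(\eta|s^+|).$$
By induction, $s_i$ decays geometrically while $\Phi_i-h$ and $u$ remain $O(\theta)$. Each $W_i$ is invertible by Lemma 2. By (6), $\Phi_i$ converges, so $W_i$ tends to a matrix of the form (13). ∎

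### A.7 Proof of Theorem 4

The constants now depend on $\Lambda$ and $\alpha$. By Chebyshev's inequality, $\|E\|$, $\|D\|$ and $|\langle H_0E,H_0E\rangle^{-1}|$ are $O(1)$ with probability $1-O(1/N)$.

Let $X=E\Pi$. Since $\Pi\tilde W=\tilde W$, the linear part of $\mathcal M$ contributes exactly $H_0X$ to (11). Since $\tilde W^T\mathbb 1=0$, we have $Y\mathbb 1=0$. The step is therefore given by (12), in which
$$U:=r+Y(W-I)=y+\varepsilon D-H_0E-\eta g(EW)+(Y-H_0X)(W-I).$$

For $\eta=0$, the result of the step is a matrix $W^{\rm lin}$ that does not depend on $W$. It satisfies $|W^{\rm lin}-I|\le b$ for a constant $b$, uniformly in $\varepsilon\le1$.

Consider the convex set $\{W:\mathbb 1^TW=\mathbb 1^T,\ |W-I|\le b+1\}$. On it, $|(\tilde W\tilde W^T+\alpha I)^{-1}|\le1/\alpha$. Hence $Y$ and $U$ differ by $O(\eta)$ from their values at $\eta=0$, and are $O(\eta)$-Lipschitz from $|\cdot|$ to $\|\cdot\|$. For small $\eta$, it follows that $S^{-1}=O(1)$ uniformly in $\varepsilon$.

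By (12), the step equals $W^{\rm lin}+O(\eta)$ in spectral norm and is $O(\eta)$-Lipschitz. It is thus a contraction of the set into itself. At its fixed point, $r=U-Y(W-I)=\varepsilon^2S^{-1}U=O(\varepsilon^2)$. ∎
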